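\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{Few-Photon Capacity of Quantum Reading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a digital memory whose cells store one of two quantum channels,
which are arbitrary except that they respond to the vacuum in the same way. Let
$N$ be the mean number of photons irradiated per cell. We prove that the reading
capacity, optimized over all codes and all entangled and adaptive readers, is
$[\gamma+o(1)]N\log(1/N)$ as $N\to0$, and we give $\gamma$ by an explicit
variational formula. For two reflectivities $r_0,r_1$ and data-independent noise
of $\bar n$ photons,
$\gamma=(\sqrt{r_1}-\sqrt{r_0})^2/[4(1+\bar n)-(\sqrt{r_0}+\sqrt{r_1})^2]$. If
cells may be probed repeatedly, we also find the exact energy at which this
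memory yields one full bit per cell. In the same setting we find the exact
capacity of a lossy memory with continuous phase encoding, up to an explicit
energy.
\end{abstract}

\maketitle

In quantum reading, each cell of a classical memory acts on a probe as one of
several quantum channels, and the reader must identify these channels with a
limited amount of energy. Pirandola~\cite{Pir} showed that, for cells with two
reflectivities, entangled transmitters can beat all classical ones at the same
mean photon number. He left open how well the best transmitter can do. When the
data are protected by a code, the answer is the reading capacity, introduced in
Ref.~\cite{QRC}, where its low-energy behavior was singled out as the important
and difficult case. Achievable rates are known for particular
transmitters~\cite{QRC,Lupo}, and the capacity is known for lossless phase
memories~\cite{GS,WGTL}. Das and Wilde~\cite{DW} extended the definition to
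adaptive readers. Singh, Huang and Wilde~\cite{SHW} recently gave computable
upper and lower bounds for finite-dimensional cells under an energy constraint.
To our knowledge, even the leading low-energy term of the capacity has remained
unknown for the memory of Ref.~\cite{Pir}.

In this Letter, we determine this term for every binary memory whose two
channels agree on the vacuum. The cells may be noisy, multimode or non-Gaussian.
The optimal reader feeds the reflected signal back into the memory. For optical
cells its gain has a closed form, which also covers multilevel encodings. We
then allow each cell to be probed repeatedly and obtain two exact results at
finite energy: the number of photons needed to read one bit per cell from two
reflectivities, and the capacity of a lossy phase memory below an explicit
energy. All proofs are in the Supplementary Material.

Let us consider $n$ cells, each storing a symbol $u$ as a quantum channel
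$\mathcal N_u$ between separable Hilbert spaces. The energy of a signal is
measured by a Hamiltonian $H$ with $H|0\rangle=0$ and $H\ge1$ on the orthogonal
complement of the vacuum $|0\rangle$. For light, $H$ is the photon number, and
we speak of photons in all cases. A message is written as a codeword of $n$
symbols. The reader makes a finite sequence of calls to the cells, interleaved
with arbitrary quantum operations on ancillas of any size. Every call is
charged, and the mean total energy must be at most $nN$ for each codeword.

A capacity is the supremum of the rates, in bits per cell, at which the error
probability can vanish as $n\to\infty$. We write $C_1(N)$ for the capacity when
each cell is called once, in order, as in Refs.~\cite{DW,SHW}. We write $C(N)$
when the cells may be called any number of times in any order, which includes
the multimode transmitters of Refs.~\cite{Pir,QRC}. Clearly $C_1\le C$.

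Our assumption on the memory is that it cannot be read in the dark:
\begin{equation}
\mathcal N_u(|0\rangle\langle0|)=\omega\quad\text{for all }u. \label{dark}
\end{equation}
The state $\omega$ may be mixed. Without Eq.~(\ref{dark}), the capacity is
positive already at $N=0$. For a vector $v$ orthogonal to the vacuum, we define
\begin{equation}
T_uv:=\mathcal N_u(|v\rangle\langle0|)\,\omega^{-1/2}, \label{T}
\end{equation}
with the inverse taken on the support. This is a Hilbert-Schmidt operator, and
$\|T_uv\|\le\|v\|$ in the Hilbert-Schmidt norm. It measures the coherence with
the vacuum that survives the cell (for pure $\omega$, compare Ref.~\cite{CK}).
We put $\|v\|_H=\|H^{1/2}v\|$ and $g(x)=(1+x)\log(1+x)-x\log x$, with
$\log=\log_2$.

\begin{theorem}[few-photon capacity]\label{T1}
For a binary cell satisfying Eq.~(\ref{dark}), let
\begin{equation}
\gamma:=\sup_{v_0,v_1}
\frac{\|T_0v_0-T_1v_1\|^2-\|v_0-v_1\|^2}{(\|v_0\|_H+\|v_1\|_H)^2}, \label{gamma}
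\end{equation}
where $v_0,v_1$ are finite-energy vectors orthogonal to the vacuum, not both
zero. Then $0\le\gamma\le1$ and
\begin{equation}
\lim_{N\to0}\frac{C_1(N)}{N\log(1/N)}
=\lim_{N\to0}\frac{C(N)}{N\log(1/N)}=\gamma. \label{law}
\end{equation}
Moreover, $C(N)\le g(\gamma N)+(1+\gamma)N$ for every $N$.
\end{theorem}

\noindent In Eq.~(\ref{gamma}), $v_u$ is the signal that reaches a cell storing
$u$. Without feedback, $v_0=v_1$. With feedback the two signals can differ, but
their distance has to be paid back from the output, and the numerator is the net
gain.

Theorem~\ref{T1} divides the binary memories satisfying Eq.~(\ref{dark}) into
two classes. If $\mathcal N_0(|v\rangle\langle0|)\neq
\mathcal N_1(|v\rangle\langle0|)$ for some $v$, then $\gamma>0$ and the number
of bits per photon is unbounded. Otherwise $\gamma=0$, and no reader obtains
more than one bit per photon.

We now turn to optical cells. Symbol $u$ is stored as a reflectivity $r_u$ and a
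phase $\varphi_u$. The reflected mode then acquires additive Gaussian noise of
$\bar n\ge0$ photons, the same for all $u$. We define the effective amplitudes
\begin{equation}
t_u:=\sqrt{r_u/(1+\bar n)}\;e^{i\varphi_u}. \label{t}
\end{equation}

\begin{theorem}[optical memory]\label{T2}
For an optical cell with $d\ge2$ distinct amplitudes $t_u$, Eq.~(\ref{law})
holds with
\begin{equation}
\gamma=\min_{|z|<1}\max_u\frac{|t_u-z|^2}{1-|z|^2}, \label{gz}
\end{equation}
and $C(N)\le g(\gamma N)+(1+\gamma)N\log d$ for every $N$. For two
reflectivities with equal phases,
\begin{equation}
\gamma=\frac{(\sqrt{r_1}-\sqrt{r_0})^2}
{4(1+\bar n)-(\sqrt{r_0}+\sqrt{r_1})^2}. \label{gr}
\end{equation}
If $\bar n=0$, the limit for $C(N)$ is attained by coherent light, with each
cell placed in a ring cavity and a collective final measurement.
\end{theorem}

\noindent The optimal $z$ is the reflection amplitude of the cavity mirror. For
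$\bar n=0$, the classical reading capacity of Ref.~\cite{QRC} has coefficient
$(\sqrt{r_1}-\sqrt{r_0})^2/4$. The ultimate coefficient is larger by the factor
$4/[4-(\sqrt{r_0}+\sqrt{r_1})^2]$. This factor is $9.9$ for $r_0=0.85$ and
$r_1=0.95$, and it diverges at high reflectivities. Thus, in the noiseless
few-photon limit, a laser with feedback is as good as any quantum reader,
although every pass is charged. There is no conflict with Ref.~\cite{Pir}, whose
classical bound concerns a single pass. Cavities play a similar role in
absorption estimation~\cite{Belsley}.

Next we consider the other end of the capacity curve. For two reflectivities
$r_0<r_1$ with zero phases, let
\[
l_u=\sqrt{1-t_u^2},\qquad\kappa=1-t_0t_1,\qquad\theta=l_0l_1/\kappa<1.
\]

\begin{theorem}[threshold energy]\label{T3}
For this optical cell, with repeated probing allowed, $C(N)=1$ if and only if
\begin{equation}
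N\ge N_{th}:=\frac1{\kappa-l_0l_1}
+\frac1{2l_0^2}\sum_{j\ge0}\Big(\frac{l_0^2\theta^j}{\kappa}-1\Big)_+^2 ,
\label{Nth}
\end{equation}
where $x_+=\max\{x,0\}$ and $0^0=1$. At mean energy arbitrarily close to
$N_{th}$, a single uniformly random bit can be read with arbitrarily small
error.
\end{theorem}

\noindent The first term is the lower bound that follows, for one cell, from the
overlap argument of Mitchison, Massar and Pironio~\cite{MMP}, who counted
absorbed photons. The finite sum is the exact correction for irradiated photons,
and it is positive whenever $r_0>0$. Neither coding nor entanglement across
cells lowers the threshold. The optimal reader sends one photon at a time into a
cavity and retunes the mirror after each loss. For $r_0=0.85$, $r_1=0.95$ and
$\bar n=0$ we find $N_{th}\simeq68.6$. At this energy the classical reading
capacity of Ref.~\cite{QRC} is $0.27$ bits per cell.

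For phase encoding we obtain the capacity on a whole interval of energies.

\begin{theorem}[phase memory]\label{T4}
Consider optical cells with fixed reflectivity $r>0$ and arbitrary phase, and
let $\eta=r/(1+\bar n)$. With repeated probing allowed, $C(N)\le g(\eta N)$ for
every $N$, with equality whenever $(1-\eta)N\le1$.
\end{theorem}

\noindent Here $g(\eta N)$ is the classical capacity of a pure-loss channel of
transmissivity $\eta$~\cite{Gio}. In the single-pass setting, Guha and
Shapiro~\cite{GS} reported that a memory reaches this value only when it is
lossless. Repeated probing restores it for up to $1/(1-\eta)$ photons per cell.

\textit{Presence of decoherence}.~The noise enters
Theorems~\ref{T2}--\ref{T4} only through the rescaling in Eq.~(\ref{t}). To
achieve this, the reader spreads each photon coherently over many calls. The
environment then either locates the photon, which the reader notices, or learns
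almost nothing. This combines error filtration~\cite{Gisin} with the mechanism
of the convex-split lemma~\cite{Anshu}. By contrast, for $\bar n>0$, one
coherent pulse per cell yields at most $g(\bar n+N)-g(\bar n)=O(N)$ bits. The
advantage of Theorem~\ref{T2} over such a reader is therefore unbounded as
$N\to0$, as also happens in entanglement-assisted communication~\cite{Shi}.

\textit{Error correction}.~A converse must cover structured codes, for which
some cells reveal information about others. We follow the state of a register
that purifies the codeword, as in the quantum adversary method~\cite{Amb,BY}. We
compare it with a partially dephased copy of its initial state, whose logarithm
is insensitive to any single cell. This smoothing idea comes from work on the
Wasserstein continuity of entropy~\cite{PW,DePalma}. The additional step is to
let the dephasing depend on what each cell has leaked to the environment. This
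is what makes the constants in Theorems~\ref{T1}--\ref{T3} exact.

\textit{Conclusion}.~We have found the leading few-photon term of the reading
capacity for all binary memories that cannot be read in the dark, and for
multilevel optical memories. The approach to this limit is only logarithmic, and
our readers use ideal internal components. We have not determined $C(N)$ for two
reflectivities at intermediate energies, nor $\gamma$ for more than two
arbitrary channels. Thermal light transmitted through the cells, as in the
decoherence model of Ref.~\cite{Pir}, violates Eq.~(\ref{dark}) when the
reflectivities differ, and is not covered.

\onecolumngrid
\section*{Supplementary Material}

\subsection*{I. Preliminaries}

We use two standard coding facts.

(a) Let $I$ be the Holevo information between a uniformly chosen codeword and
the final system of the reader. By Fano's inequality, an upper bound on $I/n$ is
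an upper bound on the capacity.

(b) Suppose that a circuit acting on one cell produces a finite-dimensional
state $\rho_u$ using mean energy $e_u$. For any distribution $p$ on finitely
many symbols, every rate below $\chi=S(\sum_up_u\rho_u)-\sum_up_uS(\rho_u)$ is
achievable at energy $\sum_up_ue_u$, using codewords of constant
composition~\cite{HSW}. A small excess of energy can always be removed, at a
small cost in rate, by leaving a fraction of the cells unused.

By Eq.~(\ref{dark}), we can choose isometric dilations $V_u:A\to B\otimes E$
such that $V_u|0\rangle=|\omega\rangle$ is the same purification of $\omega$ for
all $u$. Let $E_0\subseteq E$ be the support of its reduced state on $E$. We
identify $B\otimes E_0$ with a space of Hilbert-Schmidt operators, so that
$\Tr_E|\xi\rangle\langle\omega|=\xi\,\omega^{1/2}$. Then $T_uv$ is the
projection of $V_uv$ onto $B\otimes E_0$. In particular, $T_u$ is a contraction
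and $T_uv\perp|\omega\rangle$. It follows that $\gamma\le1$ in
Eq.~(\ref{gamma}), while $v_0=v_1$ gives $\gamma\ge0$.

An optical cell equals a pure-loss channel of amplitude $t_u$ followed by a
quantum-limited amplifier of gain $1+\bar n$, as one checks on coherent states.
This has two consequences. First, the reader can apply the amplifier itself, so
all upper bounds may be proved for the pure-loss cell. Second,
$\mathcal N_u(|1\rangle\langle0|)=t_u\,a^\dagger\omega/\sqrt{1+\bar n}$, where
$\omega$ is thermal with $\bar n$ photons. Hence
\begin{equation}
T_u|1\rangle=t_u\,\xi_0,\qquad
\xi_0=a^\dagger\omega^{1/2}/\sqrt{1+\bar n},\qquad\|\xi_0\|=1. \label{xi0}
\end{equation}

\subsection*{II. Upper bounds in Theorems 1 and 2}

Fix a code $\mathcal C$ and a reader. Let $X$ be a register with basis
$\{|x\rangle:x\in\mathcal C\}$, and let $\psi$ be the projector onto the uniform
superposition. Start $X$ in $\psi$ and run the reader with all operations
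dilated and all calls controlled by $X$. Given a projective measurement of the
environments of the calls, let $G_k$ be the unnormalized state of $X$ for
outcome $k$. The reader's own operations do not change $G_k$.

\begin{lemma}\label{L1}
Let $\Sigma_k>0$ be matrices on $X$ with all diagonal entries equal to
$1/|\mathcal C|$. At the end of the protocol,
$I\le-\sum_k\Tr\,G_k\log\Sigma_k$.
\end{lemma}

\noindent\textit{Proof.} Give the reader the outcome $k$ and all purifying
systems. Put $q_k=\Tr G_k$ and $\hat G_k=G_k/q_k$. Given $x$ and $k$ the state
is pure, so $I\le I(x;k)+\sum_kq_kS(\hat G_k)$. We have
$S(\hat G_k)=-\Tr\,\hat G_k\log\Sigma_k-D(\hat G_k\|\Sigma_k)$. Measuring $x$
shows that $\sum_kq_kD(\hat G_k\|\Sigma_k)\ge I(x;k)$. $\square$

\medskip
We also use that $\Sigma>0$ and $\Sigma\ge a\psi$ imply
\begin{equation}
-\Tr\,\psi\log\Sigma\le\log\Tr\,\psi\Sigma^{-1}\le-\log a. \label{init}
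\end{equation}
Let $\Pi^i_u$ project $X$ onto $x_i=u$. Define the maps
$\Delta_i(\cdot)=\sum_u\Pi^i_u(\cdot)\Pi^i_u$ and
$\mathcal D_i^s=s\,\mathrm{id}+(1-s)\Delta_i$, which all commute and preserve
diagonal entries. We drop the index $i$ when the cell is fixed, and we put
$\hat T=\sum_u\Pi_u\otimes T_u$.

\begin{lemma}\label{L2}
For every matrix $0\le D\le1$ on $X$,
\begin{equation}
\hat T^\dagger D\hat T-D\le\gamma H \label{drift}
\end{equation}
on $X\otimes|0\rangle^\perp$. This holds for a binary cell with $\gamma$ from
Eq.~(\ref{gamma}), and for a pure-loss cell with $\gamma$ from Eq.~(\ref{gz}).
\end{lemma}

\noindent\textit{Proof.} Consider a binary cell. By convexity we may assume that
$D$ is a projector. By Jordan's lemma, $X$ is an orthogonal sum of subspaces
invariant under both $D$ and $\Pi_0$, each either one-dimensional, or
two-dimensional with both projectors of rank one. The operator $\hat T$ respects
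this decomposition. On a one-dimensional block the left side of
Eq.~(\ref{drift}) is nonpositive, because $T_u$ is a contraction.

On a two-dimensional block, choose unit vectors $e_u$ in the range of $\Pi_u$ so
that $D$ projects onto $\cos\vartheta\,e_0-\sin\vartheta\,e_1$, with
$0\le\vartheta\le\pi/2$. On the vector $e_0\otimes a_0+e_1\otimes a_1$, the
quadratic form of the left side equals the numerator of Eq.~(\ref{gamma}) at
$v_0=a_0\cos\vartheta$ and $v_1=a_1\sin\vartheta$. It is therefore at most
\[
\gamma(\|a_0\|_H\cos\vartheta+\|a_1\|_H\sin\vartheta)^2
\le\gamma(\|a_0\|_H^2+\|a_1\|_H^2).
\]

For a pure-loss cell, $\hat T$ acts on the $m$-photon sector as $\mathsf t^m$,
where $\mathsf t=\sum_ut_u\Pi_u$. For $|z|<1$ and any vector $a$ in $X$,
\[
\|D^{1/2}\mathsf ta\|^2\le\big(|z|\,\|D^{1/2}a\|+\|(\mathsf t-z)a\|\big)^2
\le\|D^{1/2}a\|^2+\frac{\|(\mathsf t-z)a\|^2}{1-|z|^2}.
\]
Thus $\mathsf t^\dagger D\mathsf t-D\le\gamma$, and
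$\mathsf t^{\dagger m}D\mathsf t^m-D
=\sum_{j<m}\mathsf t^{\dagger j}(\mathsf t^\dagger D\mathsf t-D)\mathsf t^j
\le m\gamma$. $\square$

\medskip
Say that a call \emph{leaks} if its environment is found outside $E_0$. As the
measurement outcome, we take the set $F$ of cells that have leaked at least
once. For $0<w<1$ define
\[
\Sigma_F=\prod_{i\in F}\Delta_i\prod_{i\notin F}\mathcal D_i^{1-w}\,(\psi),
\qquad\Lambda_F=-\log\Sigma_F,\qquad\Phi=\sum_F\Tr\,G_F\Lambda_F.
\]
Note that $\Sigma_F\ge w^n/|\mathcal C|>0$. We follow $\Phi$ through the
protocol. Initially $F=\emptyset$ and $\Sigma_\emptyset\ge(1-w)^n\psi$, so
$\Phi\le-n\log(1-w)$ by Eq.~(\ref{init}).

Consider a call to cell $i$. If $i\in F$, then $\Lambda_F$ commutes with the
projectors $\Pi^i_u$, hence with the call, and the contribution of this branch
is unchanged.

If $i\notin F$, write $\Lambda_F=\Lambda_{F\cup i}+D$. The expectation of
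$\Lambda_{F\cup i}$ is again unchanged by the call. The term $D$ is counted
afterwards only if the call does not leak, which corresponds to the operator
$|\omega\rangle\langle0|+\hat T$. Since $T_uv\perp|\omega\rangle$, the
contribution of this branch changes by the expectation of
$\hat T^\dagger D\hat T-D$ in the component where the signal is not the vacuum.

With $d$ symbols, the definition of $\mathcal D_i^{1-w}$ and the pinching
inequality give $w\Sigma_{F\cup i}\le\Sigma_F\le d\,\Sigma_{F\cup i}$. The
logarithm is operator monotone, so $D=\log(d/w)\,D'-\log d$ with $0\le D'\le1$.
By Lemma~\ref{L2} and $H\ge1$,
\[
\hat T^\dagger D\hat T-D\le\gamma\log(d/w)\,H+(1-\hat T^\dagger\hat T)\log d
\le[\gamma\log(d/w)+\log d]\,H .
\]
Summing over all calls and applying Lemma~\ref{L1}, we get
\[
I/n\le-\log(1-w)+\gamma N\log(1/w)+(1+\gamma)N\log d.
\]
Choose $w=\gamma N/(1+\gamma N)$, or let $w\to0$ if $\gamma=0$. This gives
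$C(N)\le g(\gamma N)+(1+\gamma)N\log d$, which proves the upper bounds in
Theorems~\ref{T1} and~\ref{T2}.

\subsection*{III. Optimal readers in Theorems 1 and 2}

Let $A'$ be a finite-dimensional space of finite-energy vectors orthogonal to
the vacuum, and let $\tau_u$ be linear functionals on $A'$. We say that the
$\tau_u$ can be \emph{simulated} if, for every $\delta>0$, there is a circuit
with the following properties. It does not depend on $u$, and it makes finitely
many calls to the cell. It takes an input in $\mathbb C|0\rangle\oplus A'$ and
either rejects or returns a qubit. The vacuum costs no energy and is always
returned as $|0\rangle$. An input in $A'$ is either rejected or returned as
$|1\rangle$. Finally, the accepting branch is $\delta$-close in diamond norm to
the map with the single Kraus operator $|0\rangle\langle0|+|1\rangle\tau_u$.

\begin{lemma}\label{L3}
For every unit vector $\xi\in B\otimes E_0$, the functionals
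$\tau_u(v)=\langle\xi|T_uv\rangle$ can be simulated by circuits that spend
exactly the energy of their input.
\end{lemma}

\noindent\textit{Proof.} The vectors $K|\omega\rangle$, with $K$ bounded on $B$,
are dense in $B\otimes E_0$. We may therefore assume $\xi=K|\omega\rangle$. We
use $M$ calls and an address register with basis
$|\emptyset\rangle,|1\rangle,\dots,|M\rangle$. Encode
\[
|0\rangle\mapsto|\emptyset\rangle|0\rangle^{\otimes M},\qquad
v\mapsto M^{-1/2}\sum_{i=1}^M|i\rangle\,
|0\rangle^{\otimes(i-1)}\,v\,|0\rangle^{\otimes(M-i)} .
\]
This preserves the mean energy. Let $\Omega=|\omega\rangle^{\otimes M}$, and let
$[\chi]_i$ denote $\Omega$ with its $i$th factor replaced by $\chi$. After the
calls, the two vectors above become $|\emptyset\rangle\Omega$ and
$\Xi=M^{-1/2}\sum_i|i\rangle[V_uv]_i$. If $\chi\perp|\omega\rangle$, the vectors
$[\chi]_i$ are mutually orthogonal. Hence, for every $\chi$,
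\begin{equation}
\Big\|\frac1M\sum_i[\chi]_i-\langle\omega|\chi\rangle\,\Omega\Big\|
\le\frac{\|\chi\|}{\sqrt M}. \label{lln}
\end{equation}
Let $Q=M^{-1/2}\sum_i\langle i|\otimes K_i^\dagger$, where $K_i$ acts on the
$i$th output. Applying Eq.~(\ref{lln}) to $\chi=K^\dagger V_uv$ and to
$\chi=K^\dagger K|\omega\rangle$ gives, uniformly over unit vectors $v$,
\[
Q\,\Xi=\tau_u(v)\,\Omega+O(M^{-1/2}),\qquad
QQ^\dagger\Omega=\Omega+O(M^{-1/2}).
\]
Put $\phi(x)=\min\{1,x^{-1/2}\}$. Then $\tilde Q=\phi(QQ^\dagger)Q$ is a
contraction. Since $|\phi(x)-1|\le|x-1|$, we also have
$\tilde Q\,\Xi=\tau_u(v)\Omega+O(M^{-1/2})$. The circuit accepts with the Kraus
operator $|0\rangle\langle\emptyset|\otimes1+|1\rangle\otimes\tilde Q$ and
discards the $M$ outputs. Letting $M\to\infty$ proves the claim. $\square$

\medskip
The next lemma describes a cavity around the simulated cell. Splitting the input
into many weak parts, so that a steady state builds up, is the device of Belovs
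and Yolcu~\cite{BY}.

\begin{lemma}\label{L4}
Let $\tau_u$ be as in Lemma~\ref{L3}, and let $c,\alpha\in A'$ with $\|c\|<1$
and $\|\alpha\|=1$. Define $y_u$ and $f_u$ by
\begin{equation}
y_u=c\,\tau_u(y_u)+(1-|c\rangle\langle c|)^{1/2}\alpha,\qquad
f_u=\sqrt{1-\|c\|^2}\;\tau_u(y_u)-\langle c|\alpha\rangle. \label{steady}
\end{equation}
Then the functionals $|1\rangle\mapsto f_u$ on a one-dimensional space can be
simulated. The energy $e_u$ spent on input $|1\rangle$ tends to $\|y_u\|_H^2$ as
$\delta\to0$.
\end{lemma}

\noindent\textit{Proof.} The state space of the circuit is the direct sum of the
vacuum, $J$ input registers (copies of $A'$), and $J$ output registers and a
loop (copies of $\mathbb C$). The input $|1\rangle$ is encoded with component
$\alpha/\sqrt J$ in every input register. In step $j$, the loop amplitude $\ell$
and the $j$th input $\beta$ undergo the unitary map
\[
(\ell,\beta)\mapsto(y,o)=\Big(c\,\ell+(1-|c\rangle\langle c|)^{1/2}\beta,\;
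\sqrt{1-\|c\|^2}\,\ell-\langle c|\beta\rangle\Big).
\]
The amplitude $o$ is stored in the $j$th output register. The component $y$ is
sent to the circuit of Lemma~\ref{L3}, while all other components of the direct
sum send the vacuum. It returns to the loop as $\ell=\tau_u(y)$. If that circuit
rejects, we reject and send only the vacuum from then on. At the end we accept
the vacuum as $|0\rangle$ and the uniform superposition of the output registers
as $|1\rangle$, and we reject everything else.

Suppose first that the inner simulation is exact. The map $y\mapsto c\,\tau_u(y)$
has norm at most $\|c\|<1$. Hence the value of $\sqrt J\,y$ in step $j$
converges geometrically in $j$ to $y_u$, and that of $\sqrt J\,o$ converges to
$f_u$. As $J\to\infty$, the accepted amplitude therefore tends to $f_u$, and the
total energy tends to $\|y_u\|_H^2$. For fixed $J$, the accepting branch and the
energy are continuous in the inner simulation, because $\|\cdot\|_H$ is bounded
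on the unit ball of $A'$. $\square$

\medskip
Now fix such a circuit, and output $|1\rangle$ whenever it rejects. The result
is a qubit channel that preserves populations and multiplies $|1\rangle\langle0|$
by a number $\tilde f_u$ close to $f_u$. Apply it to
$\sqrt{1-\epsilon}\,|0\rangle+\sqrt\epsilon\,|1\rangle$, at energy
$\epsilon e_u$. The output has determinant
$\epsilon(1-\epsilon)(1-|\tilde f_u|^2)$, so its entropy is
$(1-|\tilde f_u|^2)\,\epsilon\log(1/\epsilon)+O(\epsilon)$. The same formula
applies to the average output. Thus
\begin{equation}
\chi=\mathrm{Var}_p(\tilde f)\,\epsilon\log(1/\epsilon)+O(\epsilon),\qquad
\mathrm{Var}_p(f):=\sum_up_u|f_u|^2-\Big|\sum_up_uf_u\Big|^2. \label{chi}
\end{equation}

The circuit makes a fixed number $L$ of calls. Write each symbol in $L$
consecutive cells, so that every cell is called once. This divides both the rate
and the energy per cell by $L$, and changes $\log(1/\epsilon)$ only by a
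constant. We use fact (b), let $N\to0$, and then let $\delta\to0$. The result is
\begin{equation}
\liminf_{N\to0}\frac{C_1(N)}{N\log(1/N)}
\ge\frac{\mathrm{Var}_p(f)}{\sum_up_u\|y_u\|_H^2}. \label{low}
\end{equation}

\textit{End of the proof of Theorem~\ref{T1}.} We may assume $\gamma>0$. Take
$v_0,v_1$ for which the numerator of Eq.~(\ref{gamma}) is positive. Both are
nonzero, since each $T_u$ is a contraction. Let
\[
A'=\mathrm{span}\{v_0,v_1\},\qquad\lambda=\|T_0v_0-T_1v_1\|,\qquad
\xi=(T_0v_0-T_1v_1)/\lambda,\qquad c=(v_0-v_1)/\lambda.
\]
Then $\|c\|<1$ and $\tau_0(v_0)-\tau_1(v_1)=\lambda$. It follows that
$a=v_u-c\,\tau_u(v_u)$ does not depend on $u$, and $a\neq0$ because $\|c\|<1$.
Rescale $v_0$ and $v_1$ by a common positive factor so that
$\alpha=(1-|c\rangle\langle c|)^{-1/2}a$ is a unit vector. Then
Eq.~(\ref{steady}) gives $y_u=v_u$ and
\[
|f_0-f_1|^2=(1-\|c\|^2)\lambda^2=\|T_0v_0-T_1v_1\|^2-\|v_0-v_1\|^2 .
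\]
Choose $p_0/p_1=\|v_1\|_H/\|v_0\|_H$. The right side of Eq.~(\ref{low}) then
equals the quotient in Eq.~(\ref{gamma}). Taking the supremum and using Sec.~II
proves the theorem. $\square$

\medskip
\textit{End of the proof of Theorem~\ref{T2}.} Take $A'=\mathbb C|1\rangle$ and
$\xi=\xi_0$, so that $\tau_u=t_u$ by Eq.~(\ref{xi0}). With $c=\bar z$ and
$\alpha=1$, Eq.~(\ref{steady}) gives
\begin{equation}
y_u=\frac{\sqrt{1-|z|^2}}{1-\bar zt_u},\qquad
f_u=\frac{t_u-z}{1-\bar zt_u},\qquad
\frac{|f_u|^2}{|y_u|^2}=\frac{|t_u-z|^2}{1-|z|^2}. \label{mob}
\end{equation}
The minimum in Eq.~(\ref{gz}) exists and is positive, because the $t_u$ are
distinct and the maximum diverges as $|z|\to1$. Fix a minimizer $z$, and call a
symbol active if it attains the maximum. For an active symbol, the derivative of
$\ln[|t_u-z|^2/(1-|z|^2)]$ in the direction $\zeta$ is
$-2\,\mathrm{Re}(\zeta/f_u)/(1-|z|^2)$.

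If $0$ were outside the convex hull of the active $f_u$, some $\zeta$ would make
all these derivatives negative, contradicting minimality. So there is a
distribution $p$ on the active symbols with $\sum_up_uf_u=0$. For this $p$, the
right side of Eq.~(\ref{low}) is $\gamma$.

For two real amplitudes take $z=(t_0+t_1)/2$. Both symbols attain the maximum
and $f_0f_1<0$, so the value at this $z$ is achievable. By Sec.~II it is
therefore the minimum, which gives Eq.~(\ref{gr}).

If $\bar n=0$, use the mirror of Lemma~\ref{L4} as an ordinary beam splitter
around the cell itself. Field amplitudes obey the same linear recursion. A long
coherent pulse of $\epsilon$ photons thus irradiates $\epsilon|y_u|^2$ photons
and leaves the uniform output mode in the coherent state
$|\sqrt\epsilon f_u\rangle$, up to corrections to $y_u$ and $f_u$ that vanish as
$J\to\infty$. The average of these pure states has rank at most $d$ and largest
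eigenvalue $1-\epsilon\,\mathrm{Var}_p(f)+O(\epsilon^2)$. Hence Eq.~(\ref{chi})
holds again. $\square$

\subsection*{IV. Proof of Theorem 3}

\textit{Counting lost photons.} Consider a pure-loss cell, and let
$\mathsf t_i=\sum_ut_u\Pi^i_u$ and
$\mathsf l_i=(1-\mathsf t_i^\dagger\mathsf t_i)^{1/2}$. As the measurement
outcome we now take $k=(k_1,\dots,k_n)$, where $k_i$ is the total number of
photons lost in cell $i$. Let $1_i$ be the $i$th unit vector.

In a call to cell $i$, the sectors with different signal photon numbers $m$
remain orthogonal, so we can treat them separately. If such a sector contributes
$G$ to branch $k$ before the call, it contributes
$\binom mj\mathsf t_i^{m-j}\mathsf l_i^j\,G\,\mathsf l_i^j
\mathsf t_i^{\dagger(m-j)}$ to branch $k+j1_i$ afterwards. This is the $m$th
power of the positive, trace-preserving map
\[
\mathcal M:(G_k)\mapsto
(\mathsf t_iG_k\mathsf t_i^\dagger+\mathsf l_iG_{k-1_i}\mathsf l_i).
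\]
We write $\mathcal M^m-\mathrm{id}=(\mathcal M-\mathrm{id})\sum_{j<m}\mathcal M^j$
and sum over sectors and calls. This gives matrices $\Gamma_{i,k}\ge0$, zero if
$k$ has a negative entry, such that at the end of the protocol
\begin{equation}
G_k=\delta_{k,0}\,\psi+\sum_i\big(\mathsf t_i\Gamma_{i,k}\mathsf t_i^\dagger
+\mathsf l_i\Gamma_{i,k-1_i}\mathsf l_i-\Gamma_{i,k}\big),\qquad
\sum_{i,k}\Tr\,\Gamma_{i,k}\le nN. \label{book}
\end{equation}

\textit{Converse.} For the cell of Theorem~\ref{T3}, define
\[
\nu_u(j)=\frac2n\sum_i\sum_{k:\,k_i=j}\Tr\,\Pi^i_u\Gamma_{i,k},
\qquad\text{so that}\qquad\sum_j\frac{\nu_0(j)+\nu_1(j)}2\le N.
\]
We derive two constraints on these numbers.

For the first, multiply Eq.~(\ref{book}) by $\Pi^i_0$, take the trace, and sum
over all $k$ with $k_i\le j$. The terms of the other cells cancel, and those of
cell $i$ telescope. Using $G_k\ge0$ and averaging over $i$, we obtain
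\begin{equation}
l_0^2\,\nu_0(j)\le2\bar p, \label{c1}
\end{equation}
where $\bar p$ is the frequency of the symbol $0$ in the code.

For the second, fix $j\ge0$ and $0<\epsilon\le1/2$. Set
$s(m)=\epsilon\theta^{j-m}$ for $m\le j$ and $s(m)=0$ for $m>j$. Let
$\Sigma_k=\prod_i\mathcal D_i^{s(k_i)}(\psi)$ and $\Lambda_k=-\ln\Sigma_k$.
These take finitely many values. For two symbols,
$\mathcal D^s=\frac{1+s}2\mathrm{id}+\frac{1-s}2Z(\cdot)Z$ with $Z=\Pi_0-\Pi_1$,
so $\Sigma_0\ge[(1+\epsilon\theta^j)/2]^n\psi$. Lemma~\ref{L1} and
Eqs.~(\ref{init}) and~(\ref{book}) give, with $I$ in nats,
\begin{equation}
I\le n\ln\frac2{1+\epsilon\theta^j}+\sum_{i,k}\Tr\,\Gamma_{i,k}
\big(\mathsf t_i\Lambda_k\mathsf t_i+\mathsf l_i\Lambda_{k+1_i}\mathsf l_i
-\Lambda_k\big). \label{pot}
\end{equation}

Fix $i$ and $k$. Both $\Sigma_k$ and $\Sigma_{k+1_i}$ belong to a family
$\Sigma(s)=\Sigma^\circ+s\Sigma'$. Here $\Sigma^\circ>0$ is block diagonal with
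respect to $x_i$, $\Sigma'$ is block off-diagonal, and
$\pm\Sigma'\le\Sigma^\circ$. With $R=(\Sigma(s)+\lambda)^{-1}$,
\[
\frac{d}{ds}\ln\Sigma(s)=\int_0^\infty R\Sigma'R\,d\lambda,\qquad
\frac{d^2}{ds^2}\ln\Sigma(s)=-2\int_0^\infty R\Sigma'R\Sigma'R\,d\lambda,\qquad
\int_0^\infty R\,\Sigma(s)R\,d\lambda=1 .
\]
Hence the first derivative $Y$ at $s=0$ is block off-diagonal, with $\|Y\|\le1$.
For $0\le s\le1/2$ we have $\pm\Sigma'\le2\Sigma(s)$, so
$\Sigma'R\Sigma'\le4\Sigma(s)$ and the second derivative has norm at most $8$.
Therefore $\|\ln\Sigma(s)-\ln\Sigma^\circ-sY\|\le4s^2$.

In the bracket of Eq.~(\ref{pot}), the term $\ln\Sigma^\circ$ cancels. Up to an
error of norm at most $8\epsilon^2$, the bracket equals
\[
[\kappa\,s(k_i)-l_0l_1\,s(k_i+1)]\,Y=\kappa\epsilon\,\delta_{k_i,j}\,Y .
\]
For $\Gamma\ge0$ we have
$|\Tr\,\Gamma Y|\le2(\Tr\,\Pi_0\Gamma\;\Tr\,\Pi_1\Gamma)^{1/2}$. The
Cauchy-Schwarz inequality then yields
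\begin{equation}
I/n\le\ln2-\ln(1+\epsilon\theta^j)+\kappa\epsilon\sqrt{\nu_0(j)\nu_1(j)}
+8\epsilon^2N. \label{c2}
\end{equation}

Suppose that $C(N)=1$. Then there is a sequence of codes and readers with
$I/n\to\ln2$. This forces $\bar p\to1/2$, by subadditivity of entropy. Pass to a
subsequence along which every $\nu_u(j)$ converges. Equation~(\ref{c1}), and
Eq.~(\ref{c2}) with $\epsilon\to0$, show that the limits satisfy
\[
\nu_0(j)\le1/l_0^2,\qquad\nu_0(j)\,\nu_1(j)\ge\theta^{2j}/\kappa^2 .
\]
Under these constraints, $[\nu_0(j)+\nu_1(j)]/2$ is smallest at
\begin{equation}
\nu_0^*(j)=\min\{\theta^j/\kappa,\,1/l_0^2\},\qquad
\nu_1^*(j)=\theta^{2j}/[\kappa^2\nu_0^*(j)], \label{nustar}
\end{equation}
where both are zero if $\theta^j=0$. The minimum equals
$\theta^j/\kappa+(l_0^2\theta^j/\kappa-1)_+^2/(2l_0^2)$. Summing over $j$ and
using Fatou's lemma gives $N\ge N_{th}$.

\textit{Achievability.} We first treat the cavity of Lemma~\ref{L4} as exact,
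with real $z\in[t_0,t_1)$. By Eq.~(\ref{mob}),
\[
f_0\le0<f_1,\qquad1-f_u^2=l_u^2y_u^2,\qquad1-f_0f_1=\kappa\,y_0y_1 .
\]
A \emph{stage} feeds the cavity with
$\sqrt{1-b}\,|0\rangle+\sqrt b\,|1\rangle$, where $b=1/(1-f_0f_1)$. The accepted
vectors $\sqrt{1-b}\,|0\rangle+\sqrt b\,f_u|1\rangle$ are orthogonal, so
acceptance reveals $u$. The stage spends energy $e_u=b\,y_u^2$ and rejects with
probability $l_u^2e_u$. We have
\[
e_0e_1=\frac1{\kappa^2},\qquad e_0=\frac{1-zt_1}{\kappa(1-zt_0)} .
\]
As $z$ varies, $e_0$ takes every value in $(l_1^2/\kappa^2,\,1/l_0^2]$.

Run stages $j=0,1,\dots$ until one accepts. In stage $0$ choose $e_0=1/l_0^2$,
which equals $\nu_0^*(0)$ because $\kappa\le l_0^2$. If $l_1=0$, a rejection
identifies $u=0$ and we stop. Otherwise, in stage $j\ge1$ choose
$e_0=\nu_0^*(j)/[l_0^2\nu_0^*(j-1)]$. This value lies in
$[\theta/l_0^2,1/l_0^2]$, and it is allowed because $\kappa>l_0l_1$.

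Let $P_u(j)$ be the probability of reaching stage $j$. By induction,
$P_0(j)e_0=\nu_0^*(j)$ and $P_0(j)P_1(j)=\theta^{2j}$, so that
$P_1(j)e_1=\nu_1^*(j)$. The energy, averaged over $u$, is therefore $N_{th}$.
Moreover, $P_u(j+1)=l_u^2\nu_u^*(j)\to0$.

We now stop after a large fixed number of stages and use sufficiently accurate
simulations. The error probability becomes arbitrarily small, at mean energy
arbitrarily close to $N_{th}$. Fact (b) with uniform $p$ then gives
$C(N_{th})=1$. $\square$

\subsection*{V. Proof of Theorem 4}

\textit{Converse.} Here $\mathsf t_i=\sqrt\eta\,U_i$, with $U_i$ a diagonal
unitary, and $\mathsf l_i=\sqrt{1-\eta}$. Summing Eq.~(\ref{book}) over $k$
gives
\[
\sum_kG_k=\psi+\eta\sum_i(U_i\Gamma_iU_i^\dagger-\Gamma_i),\qquad
\Gamma_i\ge0,\qquad\sum_i\Tr\,\Gamma_i\le nN .
\]
For $0<q<1$, let
\[
\Sigma=(1-q)^n\sum_{m_1,\dots,m_n\ge0}q^{m_1+\dots+m_n}\,
U_1^{m_1}\cdots U_n^{m_n}\,\psi\,U_n^{\dagger m_n}\cdots U_1^{\dagger m_1}.
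\]
This matrix has diagonal entries $1/|\mathcal C|$. It is positive definite,
because polynomials in the $U_i$ separate the codewords. It satisfies
$\Sigma\ge(1-q)^n\psi$ and $\Sigma\ge qU_i\Sigma U_i^\dagger$. The second
inequality gives $U_i^\dagger(-\log\Sigma)U_i\le-\log\Sigma-\log q$.
Lemma~\ref{L1}, with $\Sigma_k=\Sigma$, now yields
$I/n\le-\log(1-q)-\eta N\log q$. For $q=\eta N/(1+\eta N)$, the right side is
$g(\eta N)$.

\textit{Achievability.} Assume $(1-\eta)N<1$, so that this value of $q$
satisfies $q<\eta$. The endpoint then follows by monotonicity. Take a register
with basis $|\bot\rangle,|0\rangle,|1\rangle,\dots$, and let
$W|m\rangle=|m+1\rangle$. Define
\[
|\pi_\varphi\rangle=\sum_{m\ge0}\sqrt{(1-q)q^m}\,e^{im\varphi}|m\rangle
=\sqrt{1-q}\,|0\rangle+\sqrt q\,e^{i\varphi}W|\pi_\varphi\rangle .
\]
Suppose that the register is in the unnormalized state
$\sqrt{a_j}\,|\bot\rangle+\sqrt{b_j}\,|\pi_\varphi\rangle$. Controlled on the
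register not being in $|\bot\rangle$, send one photon to the simulated cell of
Lemma~\ref{L3}, which we first treat as exact. This costs energy $b_j$.

If the photon is rejected, the register is left in $|\pi_\varphi\rangle$ and we
stop. Otherwise we reabsorb the photon and apply $W$, obtaining
$\sqrt{a_j}\,|\bot\rangle+\sqrt{\eta b_j}\,e^{i\varphi}W|\pi_\varphi\rangle$. A
rotation in the plane of $|\bot\rangle$ and $|0\rangle$, independent of
$\varphi$, restores the original form with
\[
b_{j+1}=\eta b_j/q,\qquad a_{j+1}=a_j-(1-q)\,b_{j+1}.
\]

Given $J$, choose $b_0$ so that $a_0=1-b_0=(1-q)\sum_{j=1}^Jb_j$. Then $a_J=0$,
so every branch ends in $|\pi_\varphi\rangle$. The total energy is
$\sum_{j<J}b_j\le q/[\eta(1-q)]=N$.

The actual reader starts from $|\bot\rangle$ instead, and its register stays in
a finite-dimensional subspace. This changes the output by at most $\sqrt{b_0}$
in trace distance, and the energy by at most $J\sqrt{b_0}$. Both vanish as
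$J\to\infty$, since $b_0\le(q/\eta)^J/(1-q)$. For fixed $J$, the simulation
error can be made arbitrarily small.

Finally, use $d$ equally spaced and equally likely phases. For fixed $d$, the
Holevo information is continuous in the output states, uniformly in their
dimension~\cite{Winter}. For the states $|\pi_\varphi\rangle$ it is the entropy
of the distribution $(1-q)q^m$ reduced modulo $d$, which tends to $g(\eta N)$ as
$d\to\infty$. Fact (b) completes the proof. $\square$

\end{document}
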